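# A Tight Linear Bound on the Price of Heterogeneous Utilities in Mediated Team Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial team games are usually solved as if all team members had the same utility. We determine how much value a mediated team can lose when this assumption is only approximately true. Suppose that member $i$'s gain from any unilateral deviation differs from the team's gain by at most $\delta_i$. We prove that every such zero-sum normal-form game has an exact Co-opetition Equilibrium (CoE) within $C\sum_i M_i\delta_i$ of the correlated team-maxmin value, where $M_i$ is member $i$'s number of actions and $C$ is an absolute constant. The bound is tight up to $C$ for teams of at least two members with equal parameters. It also holds in perfect-recall extensive-form games, for obedience against affine deviations, with $M_i$ the number of sequences. Without a mediator no such bound holds. The proof rests on a geometric theorem: an affine flow that preserves a polytope with $M$ facets has length $O(M)$ in the polytope's own norm. For a fixed adversary strategy and efficiently computable expected utilities, we also give an algorithm that turns any team profile into an exactly obedient correlated strategy. It loses the same amount plus $\eta$, in time polynomial in the input size and $1/\eta$.

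**Keywords:** Co-opetition; Correlated equilibrium; Near-potential games; Team-maxmin equilibrium

## 1 Introduction

Agencies that defend a port together, or countries that respond to a common threat, agree on the goal but bear somewhat different costs. Team theory [2] sets these differences aside, as does most work on adversarial team games [3, 4, 5]. A team that can correlate its actions then behaves as one player and earns the value of the Correlated Team-Maxmin Equilibrium (CTME).

Zhang [1] showed that members with different utilities may refuse to follow a CTME. He introduced the Co-opetition Equilibrium, in which the adversary best responds and every member is willing to obey the team's mediator. Under *consistent constraints*, where each member's incentives are exactly proportional to the team's, the best CoE attains the CTME value. Zhang names approximate consistency as a relaxation but states no bound for it.

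However, real incentives are never exactly proportional, so the identical-utility model is useful only if its value survives small errors. This is not automatic. A tiny private gain can make one member deviate, which can give a second member a reason to deviate, and so on through exponentially many joint actions. Results on near-potential games [9] give only approximate equilibria, which leave the first deviation profitable.

**Contributions.** Let $\delta_i$ measure member $i$'s inconsistency (Definition 2), and let $M_i$ be the number of facets of her strategy polytope.

1. In zero-sum games, the best exact CoE is within $C\sum_iM_i\delta_i$ of the CTME value (Corollary 2). This covers normal-form games and, with affine deviations, perfect-recall extensive-form games. A version holds for any number of teams in general-sum games (Theorem 3).
2. For $n\ge2$ members with at most $m$ actions and inconsistency $\delta$, the worst-case loss is $\Theta(nm\delta)$, and it is exactly $n\delta$ for $m=2$. If members forgo gains up to $\epsilon\le\delta/8$ and $m\ge4$, it is $\Theta(n\delta\min\{m,\delta/\epsilon\})$ (Corollary 3).
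3. Mediation is necessary. For every $\delta>0$, the value of the best Nash equilibrium can fall from $1$ to $2/m$ (Proposition 1).
4. Every positive semigroup that contracts a monotone norm on $\mathbb R^M$ has total length $O(M)$ (Theorem 1). Allowing arbitrary monotone norms is what makes the extensive-form bound linear in the number of sequences.
5. For a fixed adversary strategy, the construction is efficient in succinct and extensive-form games, relative to any given starting profile (Theorem 4).

These guarantees concern the best equilibrium. They do not say that the CTME strategy itself remains stable.

## 2 Preliminaries

In a **polyhedral game**, each player $i$ has a polytope $X_i$ of strategies, with vertex set $A_i$ and $M_i$ facets. Each utility $u_i$ is affine in every player's strategy separately. In a normal-form game, $X_i$ is a simplex and $M_i\le|A_i|$. In an extensive-form game with perfect recall, $X_i$ is the sequence-form polytope. Then $M_i$ is at most the number of $i$'s sequences, although $|A_i|$ may be exponential.

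An **adversarial team game** has a team $T=\{1,\dots,n\}$, an adversary $0$, and a multi-affine team objective $\Phi$. Zhang [1] takes $\Phi=\sum_{i\in T}u_i$, and we allow any $\Phi$. The game is **zero-sum** if $u_0=-\Phi$. A correlated strategy is a distribution $\mu$ on $A_T=\prod_{i\in T}A_i$. The **CTME value** is
$$v^\star=\max_\mu\min_{y\in X_0}\Phi(\mu,y).$$
In extensive form this is the value with a coordination device [5].

**Definition 1.** A correlated strategy $\mu$ is **$\epsilon$-obedient** given $y\in X_0$ if, for every $i\in T$ and every affine map $\phi:X_i\to X_i$,
$$\mathbb E_{a\sim\mu}\big[u_i(\phi(a_i),a_{-i},y)-u_i(a,y)\big]\le\epsilon .$$
If also $y$ is an exact best response to $\mu$, then $(\mu,y)$ is an **$\epsilon$-CoE**. For $\epsilon=0$ we say *obedient* and *CoE*.

In normal form, obedience is the correlated equilibrium (CE) condition [6], so this is the CoE of [1]. In extensive form it is the linear-deviation condition of [7], which implies the constraints of extensive-form correlated equilibrium [8].

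The *range* of a function is its maximum minus its minimum.

**Definition 2.** Member $i$ is **$\delta_i$-consistent** if there is $k_i>0$ such that, for all fixed strategies of the other players, $k_iu_i-\Phi$ has range at most $\delta_i$ on $X_i$.

The case $\delta_i=0$ gives the consistent constraints of [1]. In general, $\delta_i$ bounds the maximum pairwise difference of [9]. We rescale utilities so that $k_i=1$, and measure $\epsilon$ in these units.

**Definition 3.** The **price of heterogeneity** of a zero-sum game is
$$\mathrm{PoH}_\epsilon=v^\star-\max\{\Phi(\mu,y):(\mu,y)\text{ is an }\epsilon\text{-CoE}\}.$$

It is nonnegative because the adversary best responds. For $\epsilon=0$, the maximum is the value of a Team-Maximizing CoE.

## 3 The Cost of Small Utility Differences

In the examples below the adversary has one action, so $v^\star=\max\Phi$. To obtain $\Phi=\sum_iu_i$ as in [1], add a member with one action who receives the difference.

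We begin with a team that has no mediator. The example adapts Shapley's cycling game [10].

**Proposition 1.** *For every $m\ge3$ and $\delta>0$, there is a team of two $\delta$-consistent members with $m$ actions each such that $\Phi\in\{0,1\}$, $v^\star=1$, and the unique Nash equilibrium has value $2/m$.*

*Proof.* Arrange the $2m$ actions in a cycle, alternating between the members. Let $\Phi=1$ if the two chosen actions are adjacent, and $\Phi=0$ otherwise. Each member receives $\Phi$, plus $\delta$ if her action immediately follows the other's. If $p_j$ is the probability of the $j$th action on the cycle, that action earns $(1+\delta)p_{j-1}+p_{j+1}$.

Suppose an equilibrium has $p_{j-1}=0<p_j$. Action $j$ is a best response and earns $p_{j+1}$, so $p_{j+1}>0$. Action $j+2$ belongs to the same member and earns at least $(1+\delta)p_{j+1}$, a contradiction. Hence all actions are used.

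Indifference now gives $p_{j+1}-1/m=-(1+\delta)(p_{j-1}-1/m)$ around the cycle. Thus both strategies are uniform, and the value is $2m/m^2$. ∎

A mediated team can also lose value, through unravelling as in the traveler's dilemma [11].

**Proposition 2.** *For $n,m\ge2$ and $0<\delta'<\delta$, there is a team of $n$ $\delta$-consistent members with $m$ actions each such that $\mathrm{PoH}_0=n(m-1)\delta'$.*

*Proof.* The actions are $0,\dots,m-1$. Let $K=n(m-1)$ and $a^0=(0,\dots,0)$. For $1\le k\le K$, obtain $a^k$ from $a^{k-1}$ by raising by one the action of the member $i(k)\equiv k\pmod n$. Set $\Phi(a^k)=-k\delta'$. Off this path, set $\Phi(a)=\sum_ia_i-K(1+\delta)-1$. Member $i$ receives $\Phi$, plus $\delta$ at each $a^k$ with $k\ge1$ and $i(k)=i$.

Suppose an obedient $\mu$ is supported on $\{a\ge a^{k-1}\}$, and let $i=i(k)$. Consider a profile in this set with $a_i=a_i^{k-1}$. If it is $a^{k-1}$, raising $a_i$ by one gains $\delta-\delta'>0$. Otherwise it is off the path, and raising $a_i$ is again strictly profitable. So $\mu$ never recommends $a_i^{k-1}$, and it is supported on $\{a\ge a^k\}$.

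By induction, $\mu$ is concentrated on $a^K$. Since $v^\star=0$, the claim follows. ∎

The next example also applies to members who ignore small gains.

**Proposition 3.** *Let $n\ge2$, $m\ge4$, $0<\epsilon\le\delta/8$, and $k=\lfloor\min\{m,\delta/(2\epsilon)\}\rfloor$. There is a team of $n$ $\delta$-consistent members with at most $m$ actions each such that $\mathrm{PoH}_\epsilon\ge\lfloor n/2\rfloor\, k\delta/32$.*

*Proof.* Take two members with actions in $\mathbb Z_k$. Put $\theta=2\pi/k$, $w=\theta(a_1-a_2)$, $\beta=(\delta/4)\cot(\theta/2)$, and
$$\Phi=\beta\cos w,\qquad u_1=\Phi+\tfrac\delta2\sin w,\qquad u_2=\Phi-\tfrac\delta2\sin w .$$
The two members' gains from the deviation $a_i\mapsto a_i+1$ sum to
$$\big(\delta\sin\theta-2\beta(1-\cos\theta)\big)\cos w=\tfrac\delta2\sin\theta\cos w .$$
Since $k\ge4$, we have $\sin\theta\ge4/k$ and $\cot(\theta/2)\ge k/4$. Thus $\epsilon$-obedience implies $\mathbb E\cos w\le\epsilon k/\delta\le1/2$, and the loss is at least $\beta/2\ge k\delta/32$.

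For general $n$, form $\lfloor n/2\rfloor$ pairs and let $\Phi$ be the sum of their objectives. Each member receives $\Phi$ plus her own sine term, and a leftover member has one action. ∎

This game is also a polyhedral game on regular $k$-gons, and the deviation is a rotation. Hence the number of facets in our upper bound cannot be replaced by the dimension.

## 4 The Length of Affine Flows in a Polytope

Section 5 will bound the team's loss by the length of certain curves in the polytopes $X_i$. We first bound that length.

A norm on $\mathbb R^M$ is **monotone** if $|f|\le|g|$ coordinatewise implies $\|f\|\le\|g\|$. Matrices carry the induced operator norm. A matrix $Q$ is **admissible** if its off-diagonal entries are nonnegative and $P_t=e^{tQ}$ satisfies $\|P_t\|\le1$ for all $t\ge0$. Its speed $\nu(t)=\|QP_t\|$ is then nonincreasing.

In Sections 4.1 and 4.2, $Q$ is admissible and also has negative row sums. It therefore generates a Markov chain with killing, and its eigenvalues $\lambda_1,\dots,\lambda_M$ have negative real parts. Section 4.3 removes this assumption.

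### 4.1 The Resolvent

**Lemma 1.** *The resolvent $R_t=(I-tQ)^{-1}$ satisfies $\int_0^\infty\|R_t'\|\,dt\le14M$.*

*Proof.* Fix $t$ and put $\beta=\sum_j\min\{t|\lambda_j|,1/(t|\lambda_j|)\}$. Each summand has integral $2$ against $dt/t$, so it suffices to show $\|tR_t'\|\le7\beta$.

We have $\|R_t\|\le1$, because $R_t=\int_0^\infty e^{-q}P_{tq}\,dq$. Also $tR_t'=R_t^2-R_t$. This settles the case $\beta\ge1/2$.

Otherwise let $\theta=1/\beta>2$ and define, for $\zeta>0$,
$$\Pi(\zeta)=\prod_{t|\lambda_j|\le1}(1-\zeta\lambda_j)\prod_{t|\lambda_j|>1}\Big(1-\frac1{\zeta\lambda_j}\Big).$$
This function is positive, and every factor has modulus at least $1$. Hence
$$\Pi(t)\ge1,\qquad |t\Pi'(t)/\Pi(t)|\le\beta,\qquad \Pi(\theta^{\pm1}t)\le e^{\theta\beta}=e .$$

By the matrix-forest theorem [12], applied after adding a cemetery state, the adjugate of $I-\zeta Q$ is a polynomial with nonnegative matrix coefficients. Moreover, $\Pi(\zeta)$ is a positive constant times a power of $\zeta$ times $\det(I-\zeta Q)$. So
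$$H(\zeta):=\Pi(\zeta)R_\zeta=\sum_{k\in\mathbb Z}\zeta^kH_k,\qquad H_k\ge0 .$$
As $|k|\le\theta^{|k|-1}$ for $k\ne0$, we have entrywise $|tH'(t)|\le(H(\theta t)+H(t/\theta))/\theta$. Monotonicity of the norm gives $\|tH'(t)\|\le2e\beta$. Therefore $\|tR_t'\|\le(2e+1)\beta\le7\beta$. ∎

### 4.2 Fast Motion Requires Many States

For a state $z$, define
$$G_z(h)=\int_0^hP_q(z,z)\,dq,\qquad D(h)=\frac1h\sum_zG_z(h)\in[0,M].$$
By the strong Markov property, the expected time spent at $z$ in any interval of length $h$ is at most $G_z(h)$. Hence $G_z(4h)\le4G_z(h)$, and each state contributes a nonnegative amount to $D(h)-D(4h)$.

Call $t$ **regular** if $\nu(t/6)\le12\nu(t)$. The next lemma charges fast motion at a regular time to a drop in $D$.

**Lemma 2.** *There are absolute constants $K,K_0,c>0$ with the following property. If $t$ is regular, $t\nu(t)\ge K_0$, and $K\le h\,t\,\nu(t)^2\le4K$, then*
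$$D(h)-D(4h)\ge c\,t\,\nu(t).$$

*Proof.* Put
$$W=2^{17},\quad s=\frac1{32W},\quad K=2^{16}W^3,\quad K_0=\frac{16K}s,\quad c=\frac s{512WK}.$$
The statement is invariant under rescaling time, so assume $\nu(t)=1$. Then $K/t\le h\le4K/t\le s/4$. Write $b=t/2$.

Choose $f$ with $\|f\|=1$ and $\|QP_tf\|=1$. Choose a row vector $x\ge0$ of dual norm $1$ with $\langle x,|QP_tf|\rangle=1$. For $0\le r\le b$, put $f_r=P_{t-r}f$ and $x_r=xP_r$. Primes denote derivatives in $r$. Each $x_r$ has dual norm at most $1$, and
$$\langle x_r,|f_r'|\rangle\ge\langle x,|P_rf_r'|\rangle=1. \tag{1}$$

**Step 1: a slowly varying majorant.** Regularity gives $\|Q^kP_b\|\le12^k$ for $k\le3$. So there is a strictly positive vector $g\ge\sum_{k=0}^3|Q^kP_bf|$ with $\|g\|\le2^{11}$. Define
$$w_r=\int_0^\infty e^{-|q-(b-r)|/32}\,P_qg\,dq .$$
Directly from the definition,
$$\|w_r\|\le W,\qquad |w_r'|\le w_r/32,\qquad P_dw_{r+d}\le w_r . \tag{2}$$
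In particular, each coordinate of $w$ changes by a factor of at most $2$ over an interval of length $s$.

For any vector $y$,
$$P_{b-r}y=\int_{b-r}^\infty e^{-(q-(b-r))/32}P_q(y/32-Qy)\,dq .$$
Taking $y=Q^kP_bf$ for $k=0,1,2$ gives
$$|f_r|,\ |f_r'|,\ |f_r''|\le w_r. \tag{3}$$

**Step 2: a bounded martingale.** Let $(Z_r)_{0\le r\le b}$ be the Doob transform of the killed chain by $w$. It starts at $z$ with probability $x(z)w_0(z)/W$. Its transition probability from $z$ at time $r$ to $z'$ at time $r+d$ is $P_d(z,z')w_{r+d}(z')/w_r(z)$. By (2), these are subprobability distributions, and the missing mass is killed. Thus
$$\Pr(Z_r=z)=x_r(z)w_r(z)/W .$$
Let $Y_r=f_r(Z_r)/w_r(Z_r)$, with $Y_r=0$ after killing. Since $P_df_{r+d}=f_r$, this is a martingale. By (3), $|Y_r|\le1$.

**Step 3: returning to a state moves the martingale.** Call $(r,z)$ *active* if
$$|f_r'(z)|\ge\tfrac14\big(|f_r(z)|+w_r(z)/W\big).$$
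Inactive states contribute at most $1/2$ to the left side of (1). Using $|f'_r|\le w_r$, we obtain
$$\Pr\big((r,Z_r)\text{ is active}\big)\ge\frac1{2W}. \tag{4}$$

Fix an active $(r,z)$ with $r\le b-s$, and put $a=|f_r'(z)|$. Throughout $[r,r+s]$, at coordinate $z$:

- $w\le2w_r(z)\le8Wa$;
- by (3), $f'$ changes by at most $8Was=a/4$;
- $|f|\le4a+2as\le8a$.

So $(f/w)'=(f'-fw'/w)/w$ has constant sign and magnitude at least $(3a/4-a/4)/(8Wa)=1/(16W)$. Consequently, if $(r,Z_r)$ is active and $Z_{r+d}=Z_r$ for some $d\le s$, then
$$|Y_{r+d}-Y_r|\ge\frac d{16W}. \tag{5}$$

**Step 4: late returns are rare.** Let $E_r$ be the event that $(r,Z_r)$ is active and $Z_{r+d}=Z_r$ for some $d\in[h,s]$. The function $V(r)=\mathbb EY_{\min\{r,b\}}^2$ is nondecreasing with values in $[0,1]$, so $\int_0^b(V(r+d)-V(r))\,dr\le d$.

Split the delays into the ranges $[2^jh,2^{j+1}h]$. By (5) and the martingale maximal inequality,
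$$\int_0^{b-s}\Pr(E_r)\,dr\le\sum_{j\ge0}\frac{(16W)^2\,2^{j+1}h}{(2^jh)^2}=\frac{2^{10}W^2}h\le\frac t{64W}. \tag{6}$$

Let $S$ be the set of states $z$ such that the *original* chain, started at $z$, visits $z$ during $[h,s]$ with probability at most $1/2$. On a path that returns to $z$ after delay $d\le s$, the Doob transform has density $w_{r+d}(z)/w_r(z)\ge1/2$. So for active $(r,z)$ with $z\notin S$, we have $\Pr(E_r\mid Z_r=z)\ge1/4$. Combining this with (4), (6) and $b-s\ge t/4$ gives
$$\int_0^b\Pr(Z_r\in S)\,dr\ge\frac t{8W}-\frac{4t}{64W}=\frac t{16W}. \tag{7}$$

**Step 5: counting states.** Cover $[0,b]$ by at most $t/s$ intervals of length at most $s$. In each one, the transformed chain spends expected time at most $2G_z(s)$ at $z$, by the strong Markov property at its first visit. Hence (7) gives $\sum_{z\in S}G_z(s)\ge s/(32W)$.

For $z\in S$, we have $G_z(s)\le G_z(h)+G_z(s)/2$ and $G_z(4h)\le G_z(s)$. Therefore
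$$D(h)-D(4h)\ge\sum_{z\in S}\Big(\frac{G_z(s)}{2h}-\frac{G_z(s)}{4h}\Big)\ge\frac s{128Wh}\ge ct .\qquad∎$$

### 4.3 The Length Bound

**Theorem 1.** *There is an absolute constant $C$ such that, for every monotone norm on $\mathbb R^M$ and every admissible $Q$,*
$$\int_0^\infty\|Qe^{tQ}\|\,dt\le CM .$$

*Proof.* By Fatou's lemma, it suffices to prove the bound for $Q-\gamma I$ with $\gamma>0$. After this replacement, $\int\nu<\infty$, and $p=\int_0^\infty P_t\mathbf 1\,dt$ is strictly positive with $Qp=-\mathbf 1$. Conjugate $Q$ by $\mathrm{diag}(p)$ and transport the norm, which stays monotone. Now $Q$ has negative row sums, so both lemmas apply. We split the time axis into three parts.

*Irregular times* contribute at most $\frac1{12}\int\nu(t/6)\,dt=\frac12\int\nu$.

*Regular times with $t\nu(t)<K_0$.* Since $R_t'=QR_t^2$, we have $QP_t=R_t'\,((I-tQ)P_{t/2})^2$. Thus $\nu(t)\le(1+12K_0)^2\|R_t'\|$. By Lemma 1, these times contribute at most $14(1+12K_0)^2M$.

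*Regular times with $t\nu(t)\ge K_0$.* For $j\in\mathbb Z$, let $J_j$ consist of those with $K\le4^jt\nu(t)^2<4K$, and put $\Delta_j=D(4^j)-D(4^{j+1})$. On $J_j$, the definition and Lemma 2 give
$$\nu(t)\le2\sqrt{K/(4^jt)},\qquad \sqrt{Kt/4^j}\le t\nu(t)\le\Delta_j/c .$$
Integrate the first bound over the range of $t$ allowed by the second. This gives $\int_{J_j}\nu\le4\Delta_j/c$. The $\Delta_j$ are nonnegative and sum to at most $M$.

Adding the three parts yields $\frac12\int\nu\le\big(14(1+12K_0)^2+4/c\big)M$. ∎

We take $C$ to be an integer. Now let $X$ be a polytope, $\phi:X\to X$ an affine map, $r\ge0$, and $x^\circ\in X$. The **flow**
$$x(t)=\sum_{k\ge0}e^{-rt}\frac{(rt)^k}{k!}\,\phi^k(x^\circ) \tag{8}$$
stays in $X$ and solves $x'=r(\phi(x)-x)$. Its **speed** $\sigma(t)$ is the supremum of $|\frac d{dt}F(x(t))|$ over affine functions $F$ with range at most $1$ on $X$.

**Corollary 1.** *If $X$ has $M$ facets, then $\int_0^\infty\sigma\le CM$. If $X$ is a segment, then $\int_0^\infty\sigma\le1$. In all cases, $\sigma(t)\le\frac12\sqrt{r/t}$.*

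*Proof.* Assume $X$ is not a point, and let $\ell(x)\in\mathbb R^M_{\ge0}$ be the row vector of facet slacks at $x$. By Farkas' lemma, every affine function that is nonnegative on $X$ equals $\langle\ell(\cdot),f\rangle$ for some $f\ge0$. No constant term is needed, because $X$ is bounded. Hence $\ell(\phi(x))=\ell(x)B$ for a matrix $B\ge0$, and
$$\ell(x(t))=\ell(x^\circ)e^{tQ},\qquad Q=r(B-I).$$

The norm $\|f\|=\max_{x\in X}\langle\ell(x),|f|\rangle$ is monotone. The matrix $Q$ is admissible for it, because $e^{tQ}\ge0$ and every flow stays in $X$. If $F$ has range at most $1$, then $F-\min F=\langle\ell(\cdot),f\rangle$ with $f\ge0$ and $\|f\|\le1$. So $\sigma(t)\le\|Qe^{tQ}\|$, and Theorem 1 applies.

On a segment, the flow is monotone. Finally, let $N$ be Poisson with mean $rt$. Differentiating (8) gives $\sigma(t)\le\mathbb E|N-rt|/(2t)\le\frac12\sqrt{r/t}$. ∎

## 5 Robustness of Co-opetition Equilibrium

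### 5.1 A Team Facing a Fixed Strategy

Fix the strategies of all players outside $T$ and omit them from the notation. Averaging over those strategies preserves $\delta_i$-consistency. Given rates $r_i\ge0$ and affine maps $\phi_i:X_i\to X_i$, define
$$L(x)=\Phi(x)-\sum_{i\in T}r_i\big[u_i(\phi_i(x_i),x_{-i})-u_i(x)\big].$$
The classical existence proofs for CE [14, 15] evaluate the sum at fixed points of the $\phi_i$, where it vanishes. Fixed points give no control over $\Phi$. We instead average $L$ along a flow that starts at a good profile.

**Lemma 3.** *Let each $x_i(t)$ follow (8) with data $(\phi_i,r_i,x_i^\circ)$ and speed $\sigma_i$. Then*
$$\int_0^\infty e^{-t}L(x(t))\,dt\ge\Phi(x^\circ)-\sum_i\delta_i\int_0^\infty e^{-t}\sigma_i(t)\,dt .$$

*Proof.* At $x(t)$, the $i$th term of the sum in $L$ is the derivative of $u_i$ in the direction $x_i'(t)$. By consistency, it differs from the same derivative of $\Phi$ by at most $\delta_i\sigma_i(t)$. Write $F(t)=\Phi(x(t))$. The chain rule gives
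$$L(x(t))\ge F(t)-F'(t)-\sum_i\delta_i\sigma_i(t).$$
Finally, $\int_0^\infty e^{-t}(F-F')\,dt=F(0)$. ∎

Define
$$\Lambda_\epsilon(T)=\sum_{i\in T}\min\Big\{CM_i\delta_i,\ \frac{\delta_i^2}{5\epsilon}\Big\}.$$
The second entry is omitted when $\epsilon=0$. For a member with two pure strategies, $CM_i$ is replaced by $1$.

**Theorem 2.** *Suppose each $i\in T$ is $\delta_i$-consistent. For every $\epsilon\ge0$, there is an $\epsilon$-obedient $\mu$ with $\Phi(\mu)\ge\max\Phi-\Lambda_\epsilon(T)$.*

*Proof.* The affine self-maps of $X_i$ form a polytope, so maximizing $\Phi(\mu)$ over $\epsilon$-obedient $\mu$ is a finite linear program. It is feasible, since a Nash equilibrium among the members is obedient. Let $V$ be its value.

Take optimal dual multipliers. Let $r_i$ be the sum of the multipliers of member $i$, and let $\phi_i$ be the corresponding weighted average of her deviations (the identity if $r_i=0$). Strong duality gives
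$$L(a)+\epsilon\sum_ir_i\le V\qquad\text{for all }a\in A_T .$$
Since $L$ is multi-affine, the same holds on all of $\prod_iX_i$. Apply Lemma 3 with $x^\circ$ a maximizer of $\Phi$:
$$V\ge\max\Phi-\sum_i\Big(\delta_i\int_0^\infty e^{-t}\sigma_i(t)\,dt-\epsilon r_i\Big).$$

By Corollary 1, the $i$th summand is at most $CM_i\delta_i$, and at most $\delta_i$ for a segment. For $\epsilon>0$, it is also at most
$$\frac{\sqrt\pi}2\delta_i\sqrt{r_i}-\epsilon r_i\le\frac{\pi\delta_i^2}{16\epsilon}\le\frac{\delta_i^2}{5\epsilon}.\qquad∎$$

### 5.2 Adversaries and Multiple Teams

With several teams, an equilibrium in which every mediator optimizes subject to incentive constraints need not exist [17]. Zhang [1] leaves multi-team games without consistent constraints open. The next theorem keeps obedience exact when $\epsilon=0$, and compares each team with its *unconstrained* best response.

**Theorem 3.** *Partition the players of a polyhedral game into teams. Suppose each team $T$ has a multi-affine objective $\Phi_T$ with which each member $i$ is $\delta_i$-consistent. For every $\epsilon\ge0$, there are correlated strategies $(\mu_T)_T$, independent across teams, such that each $\mu_T$ is $\epsilon$-obedient given the others and*
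$$\Phi_T(\mu_T,\mu_{-T})\ge\max_{\mu'}\Phi_T(\mu',\mu_{-T})-\Lambda_\epsilon(T).$$

*Proof.* Given $\mu_{-T}$, let $\mathcal B_T(\mu_{-T})$ be the set of $\mu_T$ satisfying both conditions. It is nonempty by Theorem 2. It is convex because the conditions are linear in $\mu_T$. Its graph is closed because they are weak inequalities between continuous functions. Kakutani's theorem gives a fixed point of $\prod_T\mathcal B_T$. ∎

**Corollary 2.** *In a zero-sum polyhedral adversarial team game with $\delta_i$-consistent members, $\mathrm{PoH}_\epsilon\le\Lambda_\epsilon(T)$. In particular, some exact CoE $(\mu,y)$ satisfies*
$$\min_{y'\in X_0}\Phi(\mu,y')=\Phi(\mu,y)\ge v^\star-C\sum_{i\in T}M_i\delta_i .$$

*Proof.* Apply Theorem 3, treating the adversary as a one-member team with objective $u_0$ and $\delta_0=0$. The adversary then best responds exactly. Also $\max_{\mu'}\Phi(\mu',y)\ge v^\star$ for every $y$. ∎

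The bound depends neither on the adversary's number of strategies nor on the range of $\Phi$.

**Corollary 3.** *Consider zero-sum normal-form games with $n\ge2$ $\delta$-consistent members, each having at most $m\ge2$ actions. The supremum of $\mathrm{PoH}_0$ lies between $n(m-1)\delta$ and $Cnm\delta$, and equals $n\delta$ when $m=2$. For $m\ge4$ and $0<\epsilon\le\delta/8$, the supremum of $\mathrm{PoH}_\epsilon$ is $\Theta(n\delta\min\{m,\delta/\epsilon\})$.*

*Proof.* Combine Corollary 2 with Propositions 2 and 3. ∎

## 6 Efficient Computation Against a Fixed Adversary

The linear program in Theorem 2 is exponentially large in succinct and extensive-form games, where optimizing over correlated equilibria is NP-hard [18, 8]. Nevertheless, any given profile can be made obedient efficiently, with nearly the loss of Theorem 2.

**Theorem 4.** *Fix the adversary's strategy. Suppose the $X_i$ are given by rational linear constraints, and that $\Phi$ and the $u_i$ take values in $[-1,1]$ and can be evaluated exactly in polynomial time at rational points of $\prod_iX_i$. Given valid consistency bounds $\delta_i\le4$, a rational profile $x^\circ$, and $\eta\in(0,1)$, one can compute an exactly obedient $\mu$ with*
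$$\Phi(\mu)\ge V:=\Phi(x^\circ)-C\sum_iM_i\delta_i-\eta$$
*in time polynomial in the input size and $1/\eta$.*

*Proof.* We use the ellipsoid-against-hope scheme [18, 19, 20] with a new separation oracle. For $\lambda,r_i\ge0$ and affine self-maps $\phi_i$, put
$$\Gamma(x)=\lambda(\Phi(x)-V)-\sum_ir_i\big[u_i(\phi_i(x_i),x_{-i})-u_i(x)\big].$$
This is linear in the parameters $(\lambda,r_i,r_i\phi_i)$. These range over a cone with a polynomial-size description, given by the nonnegative matrices in the proof of Corollary 1.

By Farkas' lemma, a set $\mathcal S\subseteq A_T$ supports a suitable $\mu$ if and only if no point of the cone has $\Gamma(a)\le-1$ for all $a\in\mathcal S$. Suppose that, for any rational point of the cone, we can find $a\in A_T$ with $\Gamma(a)\ge0$. The resulting cuts have polynomial bit length, so the ellipsoid method [21] certifies infeasibility with polynomially many of them. We then solve the linear program restricted to the profiles found.

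It suffices to find $x\in\prod_iX_i$ with $\Gamma(x)\ge0$. Since $\Gamma$ is multi-affine, we can then move the members to vertices one at a time without decreasing it. If $\lambda=0$, take fixed points of the $\phi_i$, found by linear programming.

Otherwise, scale so that $\lambda=1$, and put $g(t)=\Gamma(x(t))$. Below, "poly" means polynomial in the input and query lengths. Lemma 3 and Corollary 1 give $\int_0^\infty e^{-t}g\,dt\ge\eta$. Also $|g|\le B:=1+|V|+2\sum_ir_i$.

Let $t_0=\eta/(4B)$ and $t_1=\lceil\log_2(4B/\eta)\rceil$. The integral over $[t_0,t_1]$ is at least $\eta/2$, so some $t$ in this interval has
$$t\,g(t)\ge\frac\eta{2\ln(t_1/t_0)}\ge\frac\eta{\mathrm{poly}} .$$

Let $Q_i$ be the matrix from Corollary 1, with speed $\nu_i$. Monotonicity and Theorem 1 give $\nu_i(t)\le CM_i/t$, and $\|Q_i^2e^{tQ_i}\|\le\nu_i(t/2)^2$. The derivative $g'$ is a sum of first derivatives of $\Phi$ and second derivatives of the $u_i$ along the members' flows. Each mixed derivative is at most $4\nu_i\nu_j$ in magnitude. Hence
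$$|g'(t)|\le\mathrm{poly}\cdot(t^{-1}+t^{-2}).$$
A geometric grid on $[t_0,t_1]$ with ratio $1+\eta/\mathrm{poly}$ therefore contains a point where $g\ge\eta/\mathrm{poly}$. The grid has $\mathrm{poly}/\eta$ points.

At each grid point, scaling and squaring computes the contractions $e^{tQ_i}$ to any polynomial number of bits. Linear programming then gives rational points of the $X_i$ exponentially close to the $x_i(t)$. Since $\Gamma$ is $2^{\mathrm{poly}}$-Lipschitz, one of the resulting profiles has $\Gamma\ge0$. We identify it by exact evaluation. ∎

## 7 Discussion

### 7.1 Relationship to Near-Potential Games

A maximizer of $\Phi$ is trivially an approximate equilibrium with error $\max_i\delta_i$, a fact used in near-potential reinforcement learning [22]. Candogan, Ozdaglar and Parrilo [9] show that the stochastically stable profiles of logit dynamics are within $4\delta(|A_T|-1)$ of the maximum potential. These profiles are approximate equilibria, and $|A_T|$ is exponential in $n$. Balcan, Blum and Mansour [23] show that small payoff fluctuations can drive improvement dynamics to much worse states. Theorem 2 instead gives an exact equilibrium, with loss linear in the total number of actions.

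Ui [24] and Morris and Ui [25] use potentials to prove robustness to incomplete information. Those results describe limits around a fixed game, whereas our bound is uniform over games.

### 7.2 Relationship to Duality and Markov Chains

Reading dual multipliers as Markov chains on actions goes back to Hart and Schmeidler [14] and Nau and McCardle [15], and it underlies Myerson's dual reduction [16]. Lemma 3 uses the whole trajectory in place of its limit.

Lemma 2 draws on the principle that a chain with few states cannot keep accurate time. Aldous and Shepp [26] proved a form of this by a martingale argument, and Norris, Peres and Zhai [27] give related bounds on hitting times. The time-dependent Doob transform lets us apply the principle to any monotone norm, and so to polytopes with exponentially many vertices.

### 7.3 Complexity Remarks

Theorem 4 cannot be extended to exact CoEs against a best-responding adversary unless PPAD problems are solvable in polynomial time. Indeed, scaling down the games in Zhang's reduction from two-player Nash equilibrium [1] makes them $\delta$-consistent for any prescribed $\delta>0$.

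### 7.4 Future Work

Three questions remain.

(i) **The constant.** Our $C$ is very large, and we have not optimized it. We conjecture that in normal form $CM_i$ can be replaced by $|A_i|-1$, which would match Proposition 2 exactly. We have proved this only for two actions.

(ii) **Nonlinear deviations.** In extensive form, applying Theorem 2 to the normal form handles all deviations but gives an exponential bound. We do not know whether a polynomial bound holds.

(iii) **Learning.** It is open whether decentralized learning can reach the equilibria of Corollary 2.

## 8 Conclusion

For a mediated team in a zero-sum game, the identical-utility model predicts the best equilibrium value up to an error linear in the members' inconsistencies and in the numbers of facets of their strategy polytopes. This dependence is tight up to a constant in the worst case. For a team without a mediator, an arbitrarily small inconsistency can destroy almost all of the predicted value.
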